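# Only Shannon entropy makes equal-noise causal models efficiently learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal DAG can be identified without faithfulness by assuming that all variables are equally noisy given their parents. Noise has been measured by variance, Bregman information and entropy, and the identifiability proofs treat these choices alike. We show that their sample complexities differ exponentially. Let $\Phi$ be any continuous function of a distribution on a finite alphabet, and suppose that $\mathbb E\,\Phi(P(X_k\mid \mathrm{pa}(k)))$ is the same at all $d$ nodes of a sparse, positive network. If $\Phi$ is Shannon entropy, up to scaling and affine terms, a greedy algorithm estimates all pairwise causal effects to accuracy $\epsilon$ from $O(d^2\log d/\epsilon^4)$ observations, with no assumption on edge strengths. For every other $\Phi$, including the variance, every estimator needs $e^{\Omega(d)}$ observations to reach constant accuracy. The positive result rests on a stability inequality that also covers continuous variables, dense graphs and some hidden variables. Its rate is minimax optimal up to a logarithmic factor.

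## 1 Introduction

Observational data determine a causal graph only under additional assumptions. Faithfulness is the classical one, but it does not yield uniformly consistent estimates of causal effects: an edge too weak to detect can change the interpretation of a strong dependence (Robins et al., 2003). An alternative is to assume that all mechanisms are equally noisy. This was first done with variances in linear Gaussian models (Peters and Bühlmann, 2014). Nonparametric versions use residual variances (Gao et al., 2020), Bregman informations (Rajendran et al., 2021) or conditional entropies (Gao and Aragam, 2021).

The finite-sample guarantees in these nonparametric papers need a second assumption: omitting a parent must raise the noise level by some minimum gap. Such a gap is unavoidable if every edge is to be found. It is much less clear that a gap is needed to predict the result of an intervention.

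In this paper we determine which equal-noise assumptions suffice on their own for efficient estimation of causal effects. Among all continuous noise measures, the entropy condition of Gao and Aragam (2021) is the only one.

### 1.1 Contributions

1. *Characterization of entropy* (Theorem 3.1). Equal-noise models have polynomial sample complexity if the noise measure is Shannon entropy, up to scaling and affine terms. Otherwise they need exponentially many samples, already at in-degree three. The noise measure need not be smooth, concave or symmetric. For smooth, strongly concave measures other than entropy, the complexity is $e^{\Theta(d)}$ (Proposition 3.2).
2. *Stability* (Proposition 4.1). If an acyclic model predicts each variable almost as well as the true mechanism does, in log-loss, then its mechanisms are close to the true ones. Its ordering may be wrong.
3. *Learning causal effects* (Theorems 5.1 and 5.2). When entropies are nondecreasing along edges, effect estimation reduces to $O(d^2)$ conditional density fits. For sparse discrete networks with at most $D$ descendants per node, the error is $O((D^2\log d/n)^{1/4})$. For binary variables we prove a lower bound that matches this up to constants when $D\le d^{0.99}$.
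4. *Unequal entropies* (Proposition 5.3). If each entropy may deviate by a fixed fraction of the information on the incoming edge, the sample complexity is exponential again, even for Markov chains.

### 1.2 Related work

The closest work is Gao and Aragam (2021), who introduced the equal entropy condition and several relaxations of it. Their Theorem 5.1 recovers the exact graph. It assumes entropy and mutual information gaps, Markov boundaries of size $O(\log d)$, and a condition ensuring that forward selection makes no mistakes. We estimate effects instead of the graph, and use none of these assumptions.

The greedy ordering we analyze is not new; see Chen et al. (2019), Gao et al. (2020) and Rajendran et al. (2021). The last paper proves identifiability for functionals that decrease under conditioning, and suggests Shannon, Rényi and Tsallis entropies as further candidates. Vo et al. (2026) use nondecreasing randomness, for a family of measures that includes entropy, to order discrete variables. To our knowledge, no separation in sample complexity between these choices was known.

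Uniform consistency has been obtained by strengthening faithfulness (Zhang and Spirtes, 2003; Spirtes and Zhang, 2014), and Zhao (2026) studies how weak edges lengthen honest confidence intervals. In linear Gaussian models with equal variances, Strieder and Drton (2023) construct confidence sets that account for the unknown graph. In the same models, Daskalakis et al. (2025) show that ordering costs the inverse fourth power of the smallest coefficient. Our exponent $1/4$ has the same origin.

Entropy and log-loss have classical axiomatic characterizations (Faddeev, 1956; Jiao et al., 2015). Ours is statistical, although it also turns on the chain rule. Measuring the replacement of a mechanism by a Kullback–Leibler divergence follows Janzing et al. (2013).

## 2 Preliminaries

**Notation.** Let $G$ be a DAG on $V=[d]$, $d\ge2$, with parent sets $\mathrm{pa}(k)$. The sets $\mathrm{An}(i)$ and $\mathrm{De}(i)$ of ancestors and descendants both include $i$, and $D_i=|\mathrm{De}(i)|$. Logarithms are natural, $H$ is Shannon entropy, and $I$ is mutual information. Constants $c,C>0$ may change from line to line.

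**Causal models.** A causal model $M$ consists of $G$ and mechanisms $p_k(x_k\mid x_{\mathrm{pa}(k)})$, which are conditional densities with respect to reference measures $\mu_k$. Its observational law is $P=\prod_k p_k$. Drawing $X_i$ from a density $\nu$ by intervention gives
$$P^\nu=\nu(x_i)\prod_{k\ne i}p_k .$$

Let $\mathcal M(d,q,\delta)$ be the set of models on a fixed alphabet $[r]$, $r\ge2$, with in-degree at most $q$ and all conditional probabilities at least $\delta$. The *causal effects* of such a model form the array
$$\theta(M)=\big(P(X_k=y\mid \mathrm{do}(X_i=x))\big)_{i\ne k,\;x,y\in[r]} .$$
Given $n$ independent observations from $P$, with $G$ unknown, the minimax risk over a class $\mathcal C$ is
$$R_n(\mathcal C)=\inf_{\hat\theta}\sup_{M\in\mathcal C}\mathbb E\|\hat\theta-\theta(M)\|_\infty .$$
We use Le Cam's two-point bound in the following form. For $M,M'\in\mathcal C$,
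$$R_n(\mathcal C)\ge \tfrac12\|\theta(M)-\theta(M')\|_\infty\,\big(1-n\,\mathrm{TV}(P,P')\big). \tag{1}$$

## 3 Learnability of equal-noise models

### 3.1 Conditions for learnability

Let $\Delta$ be the set of strictly positive probability vectors on $[r]$. A *noise measure* is any continuous function $\Phi:\Delta\to\mathbb R$.

**Condition 1 (Equal noise).** The value $\mathbb E\,\Phi\big(p_k(\cdot\mid X_{\mathrm{pa}(k)})\big)$ does not depend on $k$.

Write $\mathcal M_\Phi(d,q,\delta)$ for the models in $\mathcal M(d,q,\delta)$ that satisfy Condition 1. The choice $\Phi=H$ gives condition (C3) of Gao and Aragam (2021). The variance gives the condition of Gao et al. (2020), and Bregman informations give that of Rajendran et al. (2021). Other examples are Rényi and Tsallis entropies, the Gini index and the Bayes error $1-\max_x p(x)$.

Call $\Phi$ *entropic* if $\Phi(p)=aH(p)+\sum_x b(x)p(x)$ for some $a\neq0$ and $b\in\mathbb R^r$.

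**Theorem 3.1.** *Let $\Phi$ be a noise measure.*

*(a) If $\Phi$ is entropic, then for all $q$ and $\delta>0$ there is $C=C(\Phi,q,\delta)$ such that*
$$R_n(\mathcal M_\Phi(d,q,\delta))\le C\Big(\frac{d^2\log d}{n}\Big)^{1/4}.$$
*An estimator running in time $n\,d^{q+O(1)}$ attains this bound.*

*(b) If $\Phi$ is not entropic, there are $\epsilon,\delta,\gamma>0$, depending only on $\Phi$, such that for all sufficiently large $d$,*
$$R_n(\mathcal M_\Phi(d,3,\delta))\ge\epsilon\qquad\text{whenever } n\le e^{\gamma d}.$$

Part (b) applies even when the model is identifiable. For regular noise measures, its exponential order is correct.

**Proposition 3.2.** *If $\Phi$ is twice continuously differentiable with negative definite Hessian on $\Delta$, then $R_n(\mathcal M_\Phi(d,q,\delta))\le C^d n^{-1/4}$, where $C=C(\Phi,\delta)$.*

For example, binary networks with equal residual variances have sample complexity $e^{\Theta(d)}$ at small constant accuracy. With equal entropies, $O(d^2\log d)$ samples suffice. All proofs are in the appendices.

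### 3.2 Interpretation

Define the *gain* of $X$ from $Y$ by
$$\Gamma(X\mid Y)=\Phi(P_X)-\mathbb E\,\Phi(P_{X\mid Y}).$$
Reversing a Markov chain preserves the noise level at an interior node $Z_j$ exactly when
$$\Gamma(Z_j\mid Z_{j-1})=\Gamma(Z_j\mid Z_{j+1}).$$

For entropy, the gain is mutual information, which is symmetric. These equations then force all edges to be equally strong. A strong edge in the middle implies a strong edge at the end, where the reversal can be detected.

For the variance of binary variables, $\Gamma(X\mid Y)=\mathrm{Cov}(X,Y)^2/\mathrm{Var}(Y)$. If the means are $1/2$ and $1/4$, the two gains of an edge are in ratio $3/4$. By adding common parents, we can let each node have mean $1/4$ when it interacts with one neighbor and mean $1/2$ when it interacts with the other. The same equations now make the edges decay geometrically away from the middle. The reversal changes a large effect but leaves only an exponentially small trace at the ends. Appendix A extends this construction to arbitrary $\Phi$.

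*Remark 1.* The hard instances contain very weak edges, so they are consistent with guarantees that assume a gap. Their noise levels also vary with the values of the parents, as Condition 1 permits. We make no lower bound claim for linear models or for models with independent additive noise.

## 4 Stability under log-loss

In this section and in Theorem 5.1, variables take values in arbitrary standard Borel spaces, the $\mu_k$ are $\sigma$-finite, and some nodes may be hidden. For an observed node, put $h_k=-\mathbb E\log p_k$. All log-densities of observed nodes, true or fitted, are assumed integrable. Define
$$\|Y\|_*=\big(\mathbb E_P\min\{Y^2,1\}\big)^{1/2}.$$
This quantity satisfies the triangle inequality.

**Proposition 4.1.** *Let $\prec$ be any ordering of the observed nodes, and let $f_k$ be any conditional density for $X_k$ given its predecessors. Fix an observed node $i$ and $\eta\ge0$. Suppose that*
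$$-\mathbb E\log f_k\le h_k+\eta\qquad\text{for all observed }k\in\mathrm{De}(i)\text{ with }k\preceq i .$$
*Then $\|\log(p_i/f_i)\|_*\le 2\sqrt{eD_i\eta}$.*

A small loss at $i$ alone would not suffice, since $f_i$ could predict $X_i$ from its descendants. The proposition shows that this advantage must be paid for by the descendants placed before $i$. The errors therefore add up over those nodes and are not amplified.

## 5 Learning causal effects

To estimate the effects of a treatment $i$, we need only a local version of the entropy condition.

**Condition 2 (Entropy ordering at $i$).** All nodes of $\mathrm{An}(i)$ are observed, and $h_a\le h_b$ for all $a\in\mathrm{An}(i)$ and all observed $b\in\mathrm{De}(i)$.

In a fully observed model, this holds at every node exactly when entropies are nondecreasing along edges. Hidden variables outside $\mathrm{An}(i)$ are allowed.

### 5.1 Algorithm

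**Algorithm 1.**

1. Set $A=\emptyset$.
2. While some observed node lies outside $A$:
   - For each such node $k$, fit a conditional density $f_{k,A}$ of $X_k$ given $X_A$, with an estimate $s_{k,A}$ of its expected log-loss.
   - Choose $k$ minimizing $s_{k,A}$, set $f_k=f_{k,A}$, and append $k$ to $A$.
3. Given a treatment $i$, a density $\nu$, a bound $\Lambda$ and an outcome $g$, average $g\hat w$ over a fresh sample, where $\hat w=\min\{\nu/f_i,\Lambda\}$.

Step 3 is inverse probability weighting (Horvitz and Thompson, 1952). Call a run *$\eta$-accurate for $i$* if every fit made in Step 2 satisfies:

- **(A1)** $-\mathbb E\log f_{k,A}\le s_{k,A}+\eta/2$;
- **(A2)** $s_{k,A}\le h_k+\eta/2$ whenever $k\in\mathrm{An}(i)$ and $\mathrm{pa}(k)\subseteq A$.

Expectations here are over a new observation. Condition (A1) only asks that losses are not underestimated. Condition (A2) asks that the mechanisms in $\mathrm{An}(i)$ can be learned.

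### 5.2 Main statistical guarantees

**Theorem 5.1.** *Suppose Condition 2 holds at $i$, the run is $\eta$-accurate for $i$, and $\nu\le\Lambda p_i$ everywhere. Then every $[0,1]$-valued function $g$ of the observed variables satisfies*
$$\big|\mathbb E_P[g\hat w]-\mathbb E_{P^\nu}g\big|\le 2\Lambda\sqrt{eD_i\eta}.$$
*If all nodes are observed, and Condition 2 and $\eta$-accuracy hold at every node, then also*
$$\mathrm{TV}\Big(P^\nu,\ \nu\prod_{k\ne i}f_k\Big)\le3\sqrt{e\Lambda d\eta}.$$

For discrete networks this gives the optimal rate. Fix a positive reference measure $\mu$ on $[r]$. Let $\mathcal M_\uparrow(d,q,\delta,D)$ consist of the models in $\mathcal M(d,q,\delta)$ with $h_k$ nondecreasing along edges and $\max_iD_i\le D$.

**Theorem 5.2.** *There is $C=C(r,q,\delta,\mu)$ such that*
$$R_n(\mathcal M_\uparrow(d,q,\delta,D))\le C\min\Big\{1,\Big(\frac{D^2\log d}{n}\Big)^{1/4}\Big\},$$
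*and Algorithm 1 attains this bound in time $n\,d^{q+O(1)}$. Conversely, let $r=2$, $q\ge3$, $\delta\le1/5$ and $5\le D\le d$, with $\mu$ the counting measure. Then, for an absolute constant $c>0$,*
$$R_n(\mathcal M_\uparrow(d,q,\delta,D))\ge c\min\Big\{1,\Big(\frac{D^2\log(ed/D)}{n}\Big)^{1/4}\Big\}.$$
*The lower bound holds even if all entropies equal a known constant.*

### 5.3 Application to dense networks

Theorem 5.1 places no restriction on in-degrees or Markov boundaries. Consider, for example, variables in $\{\pm1\}$ with logistic mechanisms whose coefficient vectors, including the intercept, have $\ell_1$ norm at most $B$.

Fit these by $\ell_1$-constrained logistic regression, and let $s_{k,A}$ be the empirical loss. The usual Rademacher contraction and bounded differences bounds control the deviation of all such losses uniformly. They give $\eta=O(B\sqrt{\log d/n})$ with high probability. Under Condition 2, an effect of $i$ is therefore estimated to accuracy $\epsilon$ in polynomial time from
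$$n=O\big((1+B)^2\Lambda^4D_i^2\log d/\epsilon^4\big)$$
observations, even if the DAG is complete.

### 5.4 Unequal entropies

A known way to relax equal noise is to allow deviations bounded by the strength of the incoming edges. See Ghoshal and Honorio (2018) for variances and Condition 4 of Gao and Aragam (2021) for entropies. Without a gap, even a small relaxation of this kind is costly.

**Proposition 5.3.** *Let $0<\kappa<1$ and $d\ge3$, and let $h$ be the entropy of $\mathrm{Ber}(1/4)$. Let $\mathcal C_\kappa$ consist of the binary models in $\mathcal M(d,1,1/5)$ with*
$$|H(X_k\mid X_{\mathrm{pa}(k)})-h|\le\kappa\, I(X_k;X_{\mathrm{pa}(k)})\qquad\text{for all }k.$$
*There is an absolute constant $c>0$ such that $R_n(\mathcal C_\kappa)\ge c$ whenever $n\le c\,e^{\kappa d/2}$.*

## 6 Conclusion

Many noise measures identify a causal model, but only Shannon entropy makes its effects learnable from polynomially many observations without assumptions on edge strengths. The reason is the symmetry of mutual information, which prevents undetectable edges from being amplified into large effects.

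Two questions remain. The bounds in Theorem 5.2 differ by a factor of up to $(\log d)^{1/4}$ when $D$ is close to $d$. It is also open whether Theorem 3.1(b) holds at in-degree two.

## A Proof of Theorem 3.1

For part (a), take $\mu(x)=e^{b(x)/a}$. Then
$$h_k=H(X_k\mid X_{\mathrm{pa}(k)})+\mathbb E\,b(X_k)/a,$$
which is the value in Condition 1 divided by $a$. All $h_k$ are therefore equal, and Theorem 5.2 applies with $D=d$.

For part (b), suppose first that $\Phi$ is affine. Condition 1 then involves only marginal laws. Take a positive, dependent pair with equal marginals, and add isolated nodes with that same marginal. Both orientations of the pair satisfy Condition 1. They have the same observational law and different effects, so (1) finishes this case.

From now on, assume that $\Phi-aH$ is not affine for any $a\in\mathbb R$.

### A.1 Edges with geometrically decreasing gains

For a joint law of $(X,Y)$, call $\Gamma(X\mid Y)$ its first gain and $\Gamma(Y\mid X)$ its second gain.

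**Lemma A.1.** *There are $\lambda\in(0,1)$ and a compact convex set $K\subset\Delta$ with the following property. For every $\zeta>0$, there are $\alpha,\beta\in K$ and joint laws $J_1,J_2,\ldots$, each with marginals $\alpha$ and $\beta$, such that:*

1. *$J_j\ge\frac12\,\alpha\otimes\beta$ for all $j$, and $J_1\ne\alpha\otimes\beta$;*
2. *the first gain $a_j$ of $J_j$ satisfies $|a_j|\le\zeta\lambda^{j-1}$;*
3. *the second gain of $J_j$ equals $a_{j+1}$.*

*Proof.* **Step 1: normalization.** The sets
$$\{a:\Phi-aH\text{ is concave}\},\qquad\{a:\Phi-aH\text{ is convex}\}$$
are closed, and by assumption they are disjoint. Neither is all of $\mathbb R$: dividing by $|a|$ and letting $a\to\pm\infty$ would make $H$ convex. Since $\mathbb R$ is connected, the complement of their union is a nonempty open set. It therefore contains some $a\ne0$.

The statement of the lemma is invariant under replacing $\Phi$ by $\Phi/a$. We may thus assume that $\psi=\Phi-H$ is neither convex nor concave.

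**Step 2: two points of opposite curvature.** Since $\psi$ is not convex, its restriction $\varphi(t)$, $t\in[0,1]$, to some segment exceeds its chord $l(t)$ somewhere. For small $\sigma>0$, the continuous function $\varphi(t)-l(t)-\sigma t(1-t)$ then has an interior maximum. Let $\alpha$ be the corresponding point and $u\neq0$ the direction of the segment. For some $c_1\in\mathbb R$ and all small $|s|$,
$$\psi(\alpha+su)\le\psi(\alpha)+c_1s-\sigma s^2. \tag{2}$$
Since $\psi$ is not concave, on some segment its difference from the chord has an interior minimum. This gives $\beta\in\Delta$, $v\ne0$ and $c_2\in\mathbb R$ such that, for all small $|s|$,
$$\psi(\beta+sv)\ge\psi(\beta)+c_2s. \tag{3}$$
The entries of $u$ and of $v$ sum to zero. Let $K$ be the segment from $\alpha$ to $\beta$.

**Step 3: an asymmetric edge.** For small $\rho\ge0$, put
$$J(\rho)=\alpha\otimes\beta+\rho\,u\otimes v.$$
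Let $A(\rho)$ and $B(\rho)$ be its first and second gains, and $I(\rho)$ its mutual information. Set $\chi_u=\sum_x u(x)^2/\alpha(x)$ and $\chi_v=\sum_y v(y)^2/\beta(y)$.

Given $Y=y$, the law of $X$ is $\alpha+s_yu$, where $s_y=\rho v(y)/\beta(y)$. We have $\mathbb E s_Y=0$ and $\mathbb E s_Y^2=\rho^2\chi_v$. The analogous facts hold with the coordinates exchanged. Since $\Phi=H+\psi$, inequalities (2) and (3) give
$$A(\rho)\ge I(\rho)+\sigma\rho^2\chi_v,\qquad B(\rho)\le I(\rho).$$
Bounding KL divergence by $\chi^2$ divergence gives $I(\rho)\le\rho^2\chi_u\chi_v$. Hence
$$B(\rho)\le\lambda A(\rho),\qquad\lambda=(1+\sigma/\chi_u)^{-1}<1 .$$

**Step 4: iteration.** Suppose first that $B(\rho)\ge0$ for all sufficiently small $\rho$. Choose a small $\rho_1>0$ with $A(\rho_1)\le\zeta$. The function $A$ is continuous, $A(0)=0$, and $0\le B(\rho_j)\le\lambda A(\rho_j)$. We can therefore choose $\rho_{j+1}\in[0,\rho_j]$ recursively with $A(\rho_{j+1})=B(\rho_j)$. The laws $J_j=J(\rho_j)$ have the required properties.

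Otherwise, $B(\rho)<0$ for arbitrarily small $\rho>0$. Choose $u'\in\{u,-u\}$ with $\langle u',v\rangle\ge0$. For $t\in[0,1]$, put
$$\beta_t=(1-t)\beta+t\alpha,\qquad v_t=(1-t)v+tu'\ne0,\qquad J^t=\alpha\otimes\beta_t+\rho\,u\otimes v_t .$$
Fix such a $\rho$ small enough that, for all $t$, we have $J^t\ge\frac12\alpha\otimes\beta_t$ and the first gain of $J^t$ is at most $\zeta$ in absolute value. This is possible because $\Phi$ is uniformly continuous near $K$.

The second gain of $J^t$ is continuous in $t$. It is negative at $t=0$, and it is positive at $t=1$ by (2), for small $\rho$. It therefore vanishes at some $t$. Replace $\beta$ by this $\beta_t$, take $J_1=J^t$, and take $J_j=\alpha\otimes\beta_t$ for $j\ge2$. ∎

### A.2 The two networks

**Laws with prescribed noise.** Enlarge $K$, keeping it compact and convex, so that $\Phi$ is not constant on it. Rescale and shift $\Phi$ so that $\Phi(K)=[0,1]$. This affects neither Condition 1 nor Lemma A.1. Let $\delta_0>0$ be the smallest entry of any vector in $K$, and apply the lemma with $\zeta=\delta_0^2/2$.

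Traverse a segment in $K$ from a minimizer of $\Phi$ to a maximizer. For $y\in[0,1]$, let $\pi(y)$ be the first point at which $\Phi=y$. Its position along the segment is monotone in $y$, so $\pi$ is differentiable almost everywhere.

Put
$$F_0=\Phi(\alpha),\qquad F_j=\tfrac12\big(\Phi(\alpha)+\Phi(\beta)\big)\ \ (j\ne0),\qquad h=\tfrac14(1+F_0+F_1).$$
Since $|F_0-F_1|\le1/2$, the numbers $h$ and $2h-F_j$ all lie in $[1/4,3/4]$.

**Nodes.** Let $m=\lfloor(d-3)/2\rfloor$. We use two sources $S_1,S_2$ and a chain $Z_{-m},\ldots,Z_m$. The sources, and the remaining isolated node if there is one, are independent with law $\pi(h)$. Both sources are parents of every $Z_j$. The chain is directed by $Z_{j-1}\to Z_j$ in $M$ and in the opposite direction in $M'$.

Call the value of $(S_1,S_2)$ the *context*. The contexts $(1,2)$ and $(2,1)$ have a common probability $w\le1/4$. Let $w_1\ge\delta_0^2$ be the probability of $(1,1)$, and let $w_2=1-2w-w_1>0$.

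**Contexts $(1,2)$ and $(2,1)$.** Here the two models have the same law. The pair $\{Z_{j-1},Z_j\}$ is *active* in context $(1,2)$ if $j$ is odd, and in context $(2,1)$ if $j$ is even. Within a context, the active pairs are disjoint, and we make them independent.

For $1\le j\le m$, each of the ordered pairs $(Z_{j-1},Z_j)$ and $(Z_{-j+1},Z_{-j})$ has law $J_j$ when active. An end node that belongs to no active pair is independent with law $\alpha$. Thus $Z_0$ has marginal $\alpha$ in both contexts. Every other $Z_j$ has marginal $\alpha$ in one context and $\beta$ in the other.

Let $g_j$ be the gain of $Z_j$ from its chain parent, in the context where that pair is active. Set $g_j=0$ if there is no chain parent. By Lemma A.1(3), the gain of $Z_j$ from either neighbor is $a_{|j|+1}$. So in both models
$$g_j=a_{|j|+1},$$
except that $g_{-m}=0$ in $M$ and $g_m=0$ in $M'$. These two contexts contribute $2wF_j-wg_j$ to the noise level of $Z_j$.

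**The other contexts.** Define
$$\bar y_j=\frac{h-2wF_j}{1-2w}=h+\frac{2w}{1-2w}(h-F_j).$$
This lies between $h$ and $2h-F_j$, hence in $[1/4,3/4]$. Choose $y_j,y_j'\in(1/8,7/8)$ such that $\pi$ is differentiable at $y_j$ and
$$w_1y_j+w_2y_j'=(1-2w)\bar y_j .$$
Any differentiability point sufficiently close to $\bar y_j$ will do. Make the same choice for all $j\ne0$ and all $m$.

In the remaining contexts, let the $Z_j$ be independent. In context $(1,1)$, give $Z_j$ the law $\pi(y_j+wg_j/w_1)$, which is defined because $|wg_j/w_1|\le1/8$. In all other remaining contexts, give it the law $\pi(y_j')$.

**Verification.** In every context the $Z_j$ form a Markov chain, so each law factorizes over its stated graph. In-degrees are at most three, and all conditional probabilities are at least $\delta=\delta_0/2$. Nodes outside the chain have noise level $h$. The noise level of $Z_j$ is
$$2wF_j-wg_j+w_1\big(y_j+wg_j/w_1\big)+w_2y_j'=h .$$
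Hence $M,M'\in\mathcal M_\Phi(d,3,\delta)$.

The observational laws differ only in the laws of $Z_{-m}$ and $Z_m$ in context $(1,1)$. Since $\pi$ is bounded and differentiable at $y_m$,
$$\mathrm{TV}(P,P')\le C|a_{m+1}|\le C\lambda^m ,$$
with $C$ independent of $m$.

In $M$, the probability $P(Z_1=y\mid\mathrm{do}(Z_0=x))$ equals $wJ_1(y\mid x)$ plus a term that does not depend on $x$. Since $J_1$ is not a product law, for some $y$ this probability varies with $x$ by a fixed amount $\epsilon_0>0$. In $M'$, the node $Z_1$ is not a descendant of $Z_0$, so the probability does not depend on $x$.

Thus $\|\theta(M)-\theta(M')\|_\infty\ge\epsilon_0/2$, and (1) gives
$$R_n\ge\tfrac{\epsilon_0}{4}\,(1-Cn\lambda^m).$$
Part (b) follows with $\epsilon=\epsilon_0/8$ and $\gamma=\frac14\log(1/\lambda)$. ∎

## B Proof of Proposition 3.2

Define the scoring rule $S(p,x)=\Phi(p)+\nabla\Phi(p)\cdot(\mathbf 1_x-p)$, where $\mathbf 1_x$ is the point mass at $x$. For vectors with entries at least $\delta$, strong concavity and smoothness give
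$$\mathbb E_{x\sim p}[S(p',x)-S(p,x)]\ge c\|p-p'\|^2,\qquad |S(p',x)-S(p,x)|\le C\|p-p'\|. \tag{4}$$

Let $M,M'$ belong to the class, with noise levels $h,h'$, and put $\tau=\mathrm{TV}(P,P')$. If $k$ is a source of $M$, Jensen's inequality gives $h'\le\Phi(P'_{X_k})\le h+C\tau$. Therefore $g_j=S(p_j',X_j)-S(p_j,X_j)$ satisfies
$$\mathbb E_Pg_j\le h'-h+C\tau\le C\tau .$$

Number the nodes in a topological order of $M'$, and put $Q_j=\prod_{k\le j}p'_k\prod_{k>j}p_k$. This is a Bayesian network: list nodes $1,\ldots,j$ first, and then the rest in a topological order of $M$. Set
$$e_j=\|\sqrt P-\sqrt{Q_j}\|_2,\qquad z_j^2=\mathbb E_{Q_{j-1}}\|p_j-p_j'\|^2 .$$

Under $Q_{j-1}$, the law of $X_j$ given $X_1,\ldots,X_{j-1}$ and its parents in $M$ is $p_j$. So (4) gives $\mathbb E_{Q_{j-1}}g_j\ge cz_j^2$. Apply Cauchy–Schwarz and (4) to the identity
$$P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$$
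with $Q=Q_{j-1}$. This yields
$$cz_j^2\le C\tau+Ce_{j-1}^2+Ce_{j-1}z_j,$$
and hence $z_j\le C(e_{j-1}+\sqrt\tau)$.

Since $Q_j/Q_{j-1}=p_j'/p_j$, we also have $e_j\le e_{j-1}+Cz_j$. As $e_0=0$, induction gives $z_j\le C^d\sqrt\tau$. Every configuration has probability at least $\delta^d$ under $Q_{j-1}$, so $|p_j-p_j'|\le C^d\sqrt\tau$ pointwise, for a larger $C$. The interventional laws of $M'$ and $M$ have ratio $\prod_{k\ne i}p'_k/p_k$. Therefore $\|\theta(M)-\theta(M')\|_\infty\le C^d\sqrt\tau$, again for a larger $C$.

Finally, estimate $M$ by a member $M'$ of the compact class whose law is closest in total variation to the empirical law. Then $\mathbb E\tau\le\sqrt{r^d/n}$, and Jensen's inequality completes the proof. ∎

## C Proofs of Proposition 4.1 and Theorem 5.1

**Lemma C.1.** *If $Q$ is a probability density and $L=\log(P/Q)$, then $\|L\|_*^2\le e\,\mathbb E_PL$.*

*Proof.* We have $e^{-x}-1+x\ge\min\{x^2,1\}/e$ for all real $x$. For $|x|\le1$, this holds because the ratio of the left side to $x^2$ is $\int_0^1(1-s)e^{-sx}\,ds\ge1/e$. For $|x|>1$, it follows because the left side is monotone on each half-line. Take expectations at $x=L$ and use $\mathbb E_Pe^{-L}\le1$. ∎

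*Proof of Proposition 4.1.* Let $B_1$ be the set of observed $k\in\mathrm{De}(i)$ with $k\preceq i$, and let $B_0=B_1\setminus\{i\}$. For $B\in\{B_0,B_1\}$, define
$$Q_B=\prod_{k\in B}f_k\prod_{k\notin B}p_k .$$

We claim that $Q_B$ is a probability density. List the nodes in three groups:

1. $V\setminus\mathrm{De}(i)$, in topological order;
2. $B$, in the order $\prec$;
3. the remaining nodes, in topological order.

The first group contains all parents of its members. A $\prec$-predecessor of a node in $B$ either lies in the first group or is an earlier member of $B$. Each parent of a node in the third group is also listed earlier. Every factor is thus a conditional density given earlier variables, which proves the claim.

Now $L_B=\log(P/Q_B)=\sum_{k\in B}\log(p_k/f_k)$ has mean at most $D_i\eta$. Lemma C.1 gives $\|L_B\|_*\le\sqrt{eD_i\eta}$. Since $\log(p_i/f_i)=L_{B_1}-L_{B_0}$, the triangle inequality finishes the proof. ∎

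*Proof of Theorem 5.1.* Let $\prec$ be the order produced by the algorithm. Consider a step at which some $k\in\mathrm{De}(i)$ with $k\preceq i$ is appended to $A$. Since $i\notin A$, the set $\mathrm{An}(i)\setminus A$ has a topologically first node $a$. This node is observed, and $\mathrm{pa}(a)\subseteq A$. By (A1), the greedy choice, (A2) and Condition 2,
$$-\mathbb E\log f_k\le s_{k,A}+\eta/2\le s_{a,A}+\eta/2\le h_a+\eta\le h_k+\eta. \tag{5}$$
Proposition 4.1 therefore gives $\|L\|_*\le2\sqrt{eD_i\eta}$ for $L=\log(p_i/f_i)$.

Put $w=\nu/p_i\le\Lambda$. Then $\mathbb E_{P^\nu}g=\mathbb E_P[gw]$ and $\hat w=\min\{we^L,\Lambda\}$. Hence
$$|\hat w-w|\le\Lambda(1-e^{-|L|})\le\Lambda\min\{|L|,1\}.$$
Taking expectations proves the first assertion.

For the second, apply (5) at every node. Then $L_V=\log(P/\prod_kf_k)$ has mean at most $d\eta$, so $\|L_V\|_*\le\sqrt{ed\eta}$. The total variation distance in question equals
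$$\mathbb E_P\big[w\,(1-e^{-(L_V-L)})_+\big]\le(\mathbb E_Pw^2)^{1/2}\,\|L_V-L\|_*\le3\sqrt{e\Lambda d\eta},$$
where we used $\mathbb E_Pw^2\le\Lambda\,\mathbb E_Pw=\Lambda$. ∎

## D Proof of Theorem 5.2

### D.1 Upper bound

Split the sample in half. On the first half, let $f_{k,A}$ minimize empirical log-loss among tables that depend on at most $q$ nodes of $A$ and have all probabilities at least $\delta$. Let $s_{k,A}$ be the minimum value. Enumerating the parent sets takes total time $n\,d^{q+O(1)}$.

Each candidate loss is bounded by a constant and depends on at most $q+1$ variables. If $\mathrm{pa}(k)\subseteq A$, the true mechanism is a candidate. So the run is $\eta$-accurate for every node, with
$$\eta=C\max_{|T|\le q+1}\|\hat P_T-P_T\|_1 ,$$
where $\hat P_T$ is the empirical marginal on $T$. Hoeffding's maximal inequality gives $\mathbb E\eta\le C\sqrt{\log d/n}$.

Apply Theorem 5.1 with $\nu$ a point mass, $\Lambda=1/\delta$ and $g=\mathbf 1\{X_k=y\}$. The expected maximal bias is at most $C\sqrt{D\,\mathbb E\eta}$. Averaging over the second half adds an expected maximal error of at most $C\sqrt{\log d/n}$. Truncating the estimates to $[0,1]$ gives the stated bound.

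### D.2 Lower bound

Write $H(p)$ for binary entropy and $H^{-1}$ for its inverse with values in $[0,1/2]$. Put $h=H(1/4)$ and $m=\lfloor(D-3)/2\rfloor\ge D/6$. For a small absolute constant $c_0$ and $0<t\le c_0/m$, set
$$I_j=c_0t\min\{j,\,2m+1-j\},\qquad0\le j\le2m+1 .$$

A *block* has nodes $U,W,Z_0,\ldots,Z_{2m}$. There is an edge $U\to W$, and both $U$ and $W$ are parents of every $Z_j$. Let $U\sim\mathrm{Ber}(3/4)$ and
$$P(W=1\mid U=1)=\tfrac14+s,\qquad P(W=1\mid U=0)=H^{-1}\big(4h-3H(\tfrac14+s)\big).$$
Then $H(U)=H(W\mid U)=h$. The *forward* block has $s=0$ and edges $Z_{j-1}\to Z_j$. The *backward* block has $s=t$ and the reversed chain.

The law of $Z$ given $(U,W)$ is the same in both blocks:

- If $U=0$, it is a Markov chain with $\mathrm{Ber}(1/4)$ marginals. The correlation $\rho_j\ge0$ of $(Z_{j-1},Z_j)$ is chosen to give mutual information $I_j$.
- If $U=1$ and $W=w$, the $Z_j$ are independent with laws $\mathrm{Ber}(H^{-1}(y_{jw}))$.

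Here $y_{j0},y_{j1}$ solve
$$\tfrac34y_{j0}+\tfrac14y_{j1}=h+\tfrac13I_j,\qquad t\,(y_{j1}-y_{j0})=\tfrac13(I_{j+1}-I_j).$$
We have $I_j\le c_0$ and $|y_{jw}-h|\le c_0$. For small $c_0$, all these laws therefore exist, and all conditional probabilities lie in $[1/5,4/5]$.

The conditional entropy of $Z_j$ in the forward block is
$$\tfrac14(h-I_j)+\tfrac34\big(h+\tfrac13I_j\big)=h .$$
In the backward block, the same formula holds with $I_{j+1}$ in place of $I_j$. Both blocks thus have equal entropies. Their observational laws differ only in the mechanism of $W$, so their KL divergence is at most $Ct^2$.

Consider the contrast
$$P(Z_m=1\mid\mathrm{do}(Z_{m-1}=1))-P(Z_m=1\mid\mathrm{do}(Z_{m-1}=0)).$$
It is $\rho_m/4$ in the forward block and zero in the backward block. The $\chi^2$ bound on mutual information gives $\rho_m^2\ge I_m=c_0tm$. The two effect arrays therefore differ by at least $\sqrt{c_0tm}/8$.

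Take $N=\lfloor d/D\rfloor$ independent blocks, padded with isolated $\mathrm{Ber}(1/4)$ nodes. Let $M_0$ have all blocks forward, and let $M_\ell$ have only block $\ell$ backward. These $N+1$ models have effect arrays at pairwise distance at least $\sqrt{c_0tm}/8$, and
$$\mathrm{KL}(P_\ell^{\otimes n}\,\|\,P_0^{\otimes n})\le Cnt^2.$$

Choose $t=c\min\{1/m,\sqrt{\log(N+1)/n}\}$ with $c$ small. For $N\ge2$, the divergences are then at most $(\log N)/16$. In that situation the minimax risk is at least an absolute constant times the pairwise separation (Tsybakov, 2009, Theorem 2.5). For $N=1$, the same conclusion follows from Pinsker's inequality and the two-point bound. Hence $R_n\ge c\sqrt{tm}$, which is the claimed rate. ∎

## E Proof of Proposition 5.3

Let $m=\lfloor(d-1)/2\rfloor$, and let $c_0$ be a small absolute constant. Put $I_0=I_{2m+1}=0$ and
$$I_j=c_0(1-\kappa)^{\,m-\min\{j,\,2m+1-j\}},\qquad1\le j\le2m .$$
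Take a binary Markov chain $Z_0,\ldots,Z_{2m}$ with means near $1/4$, positive correlations, and
$$H(Z_j)=h+\min\{I_j,I_{j+1}\},\qquad I(Z_{j-1};Z_j)=I_j .$$
If $d$ is even, add an isolated $\mathrm{Ber}(1/4)$ node.

In the forward direction, the conditional entropy of $Z_j$ is $h-(I_j-I_{j+1})_+$. This is within $\kappa I_j$ of $h$ for every $j<2m$. At the last node, add the same amount to both conditional success probabilities so that its conditional entropy becomes $h$. Since $H'$ is bounded below near $1/4$, this amount is $O(I_{2m})$. Call the resulting model $M$, and let $M'$ be its mirror image.

For small $c_0$, both models lie in $\mathcal C_\kappa$. The unmodified chain is invariant under reflection, so
$$\mathrm{TV}(P,P')\le C(1-\kappa)^{m-1}\le Ce^{-\kappa d/2}.$$
Since $I_m=c_0$, the effect of $Z_{m-1}$ on $Z_m$ in $M$ is bounded below by an absolute constant. In $M'$ it is zero. The proposition follows from (1). ∎
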